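# Jensen–Shannon Error Bounds Based on an Inner Product

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of Lin's upper and lower bounds on the Bayes probability of error in terms of the Jensen–Shannon divergence, for a discrete observation, any finite number of classes, and arbitrary prior probabilities. The entropy of the prior minus the divergence is written as an inner product of two functions $A\ge B\ge 0$. The two bounds then follow from $\|B\|^2\le\langle A,B\rangle\le\|A\|\,\|B\|$. No entropy inequality is assumed, and no convexity argument or division into cases is needed.

*Index Terms*—Bayes error, Cauchy–Schwarz inequality, equivocation, Jensen–Shannon divergence, positive definite kernel.

## I. Introduction

The Jensen–Shannon divergence of several distributions controls, from both sides, the least probability of error in deciding among them. This is the main result of Lin [8, Theorems 6 and 7], whose Theorems 4 and 5 are the two-class case.

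Lin obtains the two bounds by different methods. The upper bound rests on the inequality of Hellman and Raviv [5], which he cites; see [11] for its history. The lower bound rests on the binary entropy estimate

$$H(q,1-q)\le 2\sqrt{q(1-q)}. \tag{1.1}$$

He proves (1.1) by locating two inflection points and examining three intervals. He then extends it to $n$ probabilities by the recursivity of entropy and applies the Cauchy–Schwarz inequality twice.

Other routes to these ingredients are known. Jayram and Arıkan [6] derive (1.1) from the convexity of the binary entropy as a function of $2\sqrt{q(1-q)}$, which they verify by two differentiations and a power series. Topsøe [12] proves a sharper power-type estimate. The lower bound can also be reached through Fano's inequality [3], followed by an estimate of the binary entropy. The upper bound follows from the exact relation between error and entropy due to Kovalevsky [7], which can be proved by Schur concavity [11]. These routes give additional information, but each settles only one half of the theorem. The easily derived upper bound of [10] does not yield Lin's constant when the equivocation is below one bit.

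In this note both halves are read off from one identity. The whole argument consists of an elementary integral, a telescoping sum, and one application of the Cauchy–Schwarz inequality.

Two of the ideas are borrowed. The telescoping sum is the recursivity of entropy, which Lin also uses. The integral expresses the known positive definiteness of the Jensen–Shannon kernel [9], [13], which is closely tied to the Hilbert space embedding of Fuglede and Topsøe [4]. Laplace integrals are a standard way to prove such positivity [1], and Briët and Harremoës [2] apply them to this divergence. Our contribution is to apply the representation to the Bayes error, using the fact that the representing functions increase pointwise with the mass they represent. We have not seen this derivation elsewhere.

## II. The Jensen–Shannon Divergence and the Bayes Error

Let $p_1,\dots,p_n$, $n\ge2$, be probability distributions on a finite or countable set $X$. Let $\pi=(\pi_1,\dots,\pi_n)$ be their prior probabilities, and put $p=\sum_i\pi_ip_i$. We write $\log$ for the logarithm to base 2, $\ln$ for the natural logarithm, and $H$ for the Shannon entropy in bits. Terms of zero mass are taken to be zero.

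The Jensen–Shannon divergence is

$$JS_\pi=H(p)-\sum_{i=1}^n\pi_iH(p_i)=\sum_{x\in X}\sum_{i=1}^n\pi_ip_i(x)\log\frac{p_i(x)}{p(x)}. \tag{2.1}$$

The last expression serves as the definition if some of the entropies are infinite. The Bayes probability of error is

$$P_e=\sum_{x\in X}\Big(p(x)-\max_i\pi_ip_i(x)\Big). \tag{2.2}$$

Put $E=H(\pi)-JS_\pi$. This is the equivocation of the class given the observation. Lin's theorem states that

$$\frac{E^2}{4(n-1)}\le P_e\le\frac E2. \tag{2.3}$$

Subtracting (2.1) from $H(\pi)=-\sum_x\sum_i\pi_ip_i(x)\log\pi_i$ gives the form of $E$ that we shall use:

$$E=\sum_{x\in X}\Big(p(x)\log p(x)-\sum_{i=1}^n\pi_ip_i(x)\log\big(\pi_ip_i(x)\big)\Big). \tag{2.4}$$

## III. An Inner Product Form of the Entropy

For $a,b\ge0$ and $t>0$, define

$$F(a,b)=(a+b)\log(a+b)-a\log a-b\log b,\qquad g_a(t)=\int_0^ae^{-ut}\,du.$$

Note that $F(a,a)=2a$, and that $g_a(t)$ is nonnegative and increases with $a$.

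*Theorem 1:* For all $a,b\ge0$,

$$F(a,b)=\frac1{\ln2}\int_0^\infty g_a(t)\,g_b(t)\,dt. \tag{3.1}$$

*Proof:* The integrand $e^{-(u+v)t}$ is positive, so we may integrate over $t$ first:

$$\int_0^\infty g_a(t)g_b(t)\,dt=\int_0^a\!\!\int_0^b\frac{dv\,du}{u+v}=\int_0^a\big(\ln(u+b)-\ln u\big)\,du=F(a,b)\ln2.\qquad\square$$

## IV. The Bounds on the Probability of Error

*Theorem 2:* For any $n\ge2$ discrete distributions and any prior probabilities,

$$2P_e\le E\le2\sqrt{(n-1-P_e)\,P_e}. \tag{4.1}$$

In particular, both inequalities in (2.3) hold.

*Proof:* For each $x$, list the numbers $\pi_ip_i(x)$ as $r_1(x),\dots,r_n(x)$ with a largest one first, and put $s_k=r_1+\dots+r_k$. Then

$$r_k\le s_{k-1}\le p-r_k\quad(2\le k\le n),\qquad P_e=\sum_{x,k}r_k(x). \tag{4.2}$$

Here and below, $\sum_{x,k}$ runs over $x\in X$ and $2\le k\le n$. Since

$$F(s_{k-1},r_k)=s_k\log s_k-s_{k-1}\log s_{k-1}-r_k\log r_k,$$

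the sum over $k$ telescopes, and (2.4) becomes

$$E=\sum_{x,k}F\big(s_{k-1}(x),r_k(x)\big). \tag{4.3}$$

On functions of $(x,k,t)$ use the inner product $\langle f,h\rangle=\frac1{\ln2}\sum_{x,k}\int_0^\infty fh\,dt$, and set

$$A(x,k,t)=g_{s_{k-1}(x)}(t),\qquad B(x,k,t)=g_{r_k(x)}(t).$$

By (4.2), $A\ge B\ge0$. Theorem 1, together with (4.2), (4.3), and $F(a,a)=2a$, gives

$$\langle A,B\rangle=E,\qquad\|B\|^2=2P_e,\qquad\|A\|^2=2\sum_{x,k}s_{k-1}(x)\le2(n-1-P_e).$$

Hence (4.1) follows from

$$\|B\|^2\le\langle A,B\rangle\le\|A\|\,\|B\|.\qquad\square$$

This completes the proof of Lin's theorem. The small improvement from $n-1$ to $n-1-P_e$ can also be extracted from [8, (5.6)].

## V. Related Entropy Inequalities

None of Lin's auxiliary inequalities was used above. They follow from the same representation, with their constants unchanged.

*Theorem 3:* For all $a,b\ge0$,

$$2\min(a,b)\le F(a,b)\le2\sqrt{ab}. \tag{5.1}$$

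For every probability vector $q=(q_1,\dots,q_n)$,

$$H(q)\le2\sum_{i=1}^{n-1}\sqrt{q_i(1-q_i)}. \tag{5.2}$$

*Proof:* By symmetry, take $b\le a$. Applying $g_b\le g_a$ and the Cauchy–Schwarz inequality in (3.1), we get

$$F(b,b)\le F(a,b)\le\sqrt{F(a,a)F(b,b)},$$

which is (5.1). For (5.2), apply the right side of (5.1) to each term of the telescoping sum $H(q)=\sum_{i=1}^{n-1}F(q_i,\,q_{i+1}+\dots+q_n)$, and use $q_{i+1}+\dots+q_n\le1-q_i$. $\square$

When $a+b=1$, the right side of (5.1) is (1.1), that is, Theorem 8 of [8]. The left side is the inequality that Lin quotes from Gallager to compare his divergence with the variational distance. Inequality (5.2) is Theorem 9 of [8].

## VI. Conclusion

For a discrete observation and finitely many classes, the equivocation is an inner product of two ordered nonnegative functions, and the Bayes error is half the squared norm of the smaller one. The ordering gives the Hellman–Raviv upper bound, and the Cauchy–Schwarz inequality gives Lin's lower bound. The constants $1/2$ and $1/4$ in (2.3) both come from $F(a,a)=2a$, which says that a fair coin carries one bit.

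## Appendix

The sum (4.3) can also be estimated without integrals. This variant is not needed above and does not give (1.1), but it improves the numerical constant in the lower bound of (2.3). Its second estimate is a homogeneous form of the familiar bound $H(q,1-q)\le q\log(e/q)$.

*Theorem 4:* Under the assumptions of Theorem 2,

$$2P_e\le E\le\kappa\sqrt{(n-1)P_e},\qquad\kappa=\frac{2\log e}{\sqrt e}<1.76. \tag{A.1}$$

*Proof:* Let $0<b\le a$ and $a+b\le c$, and write

$$F(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b.$$

Replacing the coefficient $a$ by $b$ and using $(a+b)^2\ge4ab$ gives

$$F(a,b)\ge b\log\frac{(a+b)^2}{ab}\ge2b.$$

Using $\ln(1+u)\le u$, and then its equivalent form $\ln u\le u/e$, gives

$$F(a,b)\le b\log e+b\log\frac cb=2b\log\sqrt{\frac{ec}b}\le\kappa\sqrt{cb}.$$

The resulting bounds $2b\le F(a,b)\le\kappa\sqrt{cb}$ also hold for $b=0$. By (4.2), they apply to each term of (4.3) with $c=p(x)$. Summing and using the Cauchy–Schwarz inequality, we obtain

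$$2P_e\le E\le\kappa\sum_{x,k}\sqrt{p(x)\,r_k(x)}\le\kappa\sqrt{(n-1)P_e}.\qquad\square$$

## References

[1] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. New York: Springer, 1984.

[2] J. Briët and P. Harremoës, "Properties of classical and quantum Jensen–Shannon divergence," *Phys. Rev. A*, vol. 79, art. 052311, 2009; arXiv:0806.4472.

[3] R. M. Fano, *Transmission of Information*. Cambridge, MA: MIT Press, 1961.

[4] B. Fuglede and F. Topsøe, "Jensen–Shannon divergence and Hilbert space embedding," in *Proc. IEEE Int. Symp. Inform. Theory*, 2004, p. 31.

[5] M. E. Hellman and J. Raviv, "Probability of error, equivocation, and the Chernoff bound," *IEEE Trans. Inform. Theory*, vol. IT-16, no. 4, pp. 368–372, 1970.

[6] T. S. Jayram and E. Arıkan, "A note on some inequalities used in channel polarization and polar coding," arXiv:1607.00355, 2016.

[7] V. A. Kovalevsky, "The problem of character recognition from the point of view of mathematical statistics," in *Character Readers and Pattern Recognition*. New York: Spartan, 1968, pp. 3–30.

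[8] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inform. Theory*, vol. 37, no. 1, pp. 145–151, 1991.

[9] A. F. T. Martins, N. A. Smith, E. P. Xing, P. M. Q. Aguiar, and M. A. T. Figueiredo, "Nonextensive information theoretic kernels on measures," *J. Mach. Learn. Res.*, vol. 10, pp. 935–975, 2009.

[10] N. Santhi and A. Vardy, "On an improvement over Rényi's equivocation bound," arXiv:cs/0608087, 2006.

[11] I. Sason and S. Verdú, "Arimoto–Rényi conditional entropy and Bayesian $M$-ary hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 64, no. 1, pp. 4–25, 2018; arXiv:1701.01974.

[12] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, vol. 2, no. 2, art. 25, 2001.

[13] A. Vedaldi and A. Zisserman, "Efficient additive kernels via explicit feature maps," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 34, no. 3, pp. 480–492, 2012.
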